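# Indexability with Endogenous Consideration Sets: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker chooses in each period between exploring a known alternative and searching for new ones. I give a short, self-contained proof of the three parts of the main theorem of Fershtman and Pavan (2021): the optimality of the index policy, the recursive form of the index of search, and the integral formula for the payoff. The state space is arbitrary and payoffs may be unbounded, provided that discounted payoffs converge, the optimal value is finite, and a transversality condition holds. The proof adapts an argument of Tsitsiklis (1986) for a fixed set of arms, and it never has to solve the subproblem that search creates. Transversality along the index policy is also necessary for that policy to be optimal, and an example shows that it does not follow from the tail condition printed in the original paper.

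*Keywords*: experimentation, search, branching bandits, Gittins index

## 1 Introduction

The index theorem of Gittins and Jones (1974) tells a decision maker (hereafter, DM) how to divide her time among a given list of risky alternatives. Often, however, she can also spend time lengthening the list. Fershtman and Pavan (2021, hereafter FP) show that the solution keeps its form: search receives an index of its own, and the DM takes the action whose index is highest.

The difficulty is that search produces several arms, among which the DM must again choose. Its index is therefore a supremum over selection rules as well as stopping times. To evaluate the index policy, one would like to know that it attains this supremum. But that claim is itself an index theorem, for the arms that search generates.

This paper proves FP's theorem without evaluating the index policy along the way. Charge the DM $v$ per period, let her quit at will, and call an arm *live* if its index exceeds $v$. Three observations suffice.

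**Only live arms are worth pulling.** The value of a collection of arms is subadditive. It follows that the best first move is a live arm, if there is one, and quitting otherwise.

**The order of live pulls does not affect their number.** In any order, the DM pulls exactly those live arms whose ancestors are all live. By an envelope argument, this number determines the slope of her value in $v$. The slope is the same if she must begin with a given live arm.

**The arm with the highest index costs nothing to put first.** When $v$ equals the highest index, the value is zero whether or not she must begin with that arm. As $v$ falls, the two values rise at the same rate, so they stay equal.

The theorem is proved when discounted payoffs converge, the optimal value is finite, and a transversality condition holds. These requirements are met if payoffs are bounded. One qualification should be stated plainly. FP impose a condition on the tails of payoffs and use it to identify a solution of the Bellman equation with the value function. Read literally, that condition is too weak, and the theorem can fail under it. I assume the transversality condition that this step requires, and I show that, along the policies that the theorem describes, it is necessary.

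Section 2 sets out the model, Section 3 states the theorem and two by-products of its proof, and Section 4 gives the counterexample. The proof is in the Appendix and uses no earlier result on bandits.

### 1.1 Related literature

The closest antecedent is Tsitsiklis (1986), who derives the index theorem for a fixed set of arms from the subadditivity of the value function. Bertsekas (2012) gives a textbook account. That argument builds on Whittle (1980), who introduced the retirement option, the identification of the slope of the value with the expected discount factor at retirement, and the resulting integral formula. The plan of my proof and these ideas are theirs. The irrelevance of the order of pulls is also classical, and a version of it is FP's Lemma 1.

What I add is that this plan needs no further idea when arms generate other arms, and that it can be shortened. A count of nodes in a forest replaces the product formula for the slope. A one-step inequality replaces differentiation, and it requires neither bounded payoffs nor the existence of an optimal policy.

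Index theorems with a growing set of arms have been proved in several other ways. Whittle (1981) computes the payoff of the index policy and verifies the Bellman equation. FP follow the same order, arguing first for the recursive form of the search index, and then using an auxiliary arm and integration by parts. Keller and Oldale (2003) apply the retirement method to trees. Varaiya, Walrand, and Buyukkoc (1985) use an interchange argument. Yu (2014) obtains a counterpart of my first observation in a robust version of Whittle's model.

The shortest earlier arguments that I know need more structure. Tsitsiklis (1994) proceeds by induction on a finite set of states, and Weiss (1988) and Bertsimas and Niño-Mora (1996) also work with finitely many types of arms. FP's states are histories, so there are infinitely many of them. Weber's (1992) prevailing-charge argument needs a policy that attains the supremum defining each index, which for search is the difficulty described above. Zhang (2026) carries that argument to trees by constructing the indices backward from the terminal nodes, whereas search in FP's model need never end.

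The proof below requires no such construction, no interchange of policies, and no approximation by finitely many states. It is the simplest proof that I know of the theorem in this generality.

## 2 Model

Time is $t=0,1,2,\dots$, and the discount factor is $\delta\in(0,1)$. The model is FP's, in notation that treats exploration and search alike.

**Arms.** An *arm* is either an alternative or the search technology. It is described by its current state $\omega$, an element of a measurable space $\Omega$. Pulling $\omega$ takes one period, yields a payoff with finite mean $r(\omega)$, and replaces $\omega$ with a finite random collection $Z(\omega)$ of *successors*. Given the past, the joint law of the payoff and the successors depends only on $\omega$, and does so measurably. Arms that are not pulled do not change.

An alternative has one successor, itself in its updated state. The payoff from search is minus its cost, and its successors are the updated search technology and the alternatives found. The outside option pays zero and is its own successor.

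**States and policies.** A *state* $S$ is a finite collection of arms, with repetitions allowed and at most one search arm. Unions of collections are written as sums, so that pulling $\omega\in S$ leads to the random state
$$S^\omega=S-\omega+Z(\omega).$$
The initial state $S_0$ contains the outside option. Other states considered below need not contain it, or the search arm.

A *policy* $\chi$ chooses, given the history, an arm to pull in each period before a quitting time $\tau\in\{0,1,\dots,\infty\}$. The flow payoff is $U_t$, with $U_t=0$ for $t\ge\tau$. Quitting is the same as taking the outside option forever, so it adds nothing to FP's problem. The optimal per-period payoff is
$$V^*(S)=\sup_\chi\,(1-\delta)\,\mathbb E^\chi\Big[\sum_{t<\tau}\delta^tU_t\,\Big|\,S\Big].$$

**Assumption 1 (Convergence).** From every state, the expected discounted payoff of every policy is finite and is the limit of its finite-horizon expected payoffs. Moreover, $V^*$ is finite.

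**Assumption 2 (Transversality).** For every state $S$ and policy $\chi$,
$$\lim_{T\to\infty}\delta^T\,\mathbb E^\chi\big[V^*(S_T)\mathbf 1_{\{T<\tau\}}\,\big|\,S\big]=0.\tag{1}$$

**Remark 1.** FP require that $\delta^T\mathbb E^\chi[\sum_{s\ge T}\delta^sU_s\,|\,S]\to0$. I take this to express that the tail of the payoff series vanishes, as in Assumption 1. Their footnote 18 explains that the condition serves to identify the solution of the Bellman equation with the value function. Assumption 2 plays that role here. Section 4 shows that the printed condition cannot replace it.

**Remark 2.** The proof does not use the special form of the successors. It applies unchanged to several search arms, and to any branching bandit with one-period pulls that satisfies the two assumptions.

## 3 Optimal Policy and Implications of the Proof

### 3.1 Optimal Policy

The *index* of an arm is
$$I(\omega)=\sup_{\chi:\ \tau\ge1}\frac{\mathbb E^\chi\big[\sum_{t<\tau}\delta^tU_t\,\big|\,\{\omega\}\big]}{\mathbb E^\chi\big[\sum_{t<\tau}\delta^t\,\big|\,\{\omega\}\big]}.\tag{2}$$
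The policies in (2) start from the single arm $\omega$, so they pull only $\omega$ and its descendants. For an alternative, (2) is the Gittins index, and for search it is FP's search index. It is finite, since $r(\omega)\le I(\omega)\le V^*(\{\omega\})/(1-\delta)$.

**Definition 1.** The *index policy* $\chi^*$ pulls in every period an available arm with the highest index. Ties may be broken in any way, including in favor of search, as in FP.

Let $\kappa(v)\in\{0,1,\dots,\infty\}$ be the first period in which, under $\chi^*$, no available arm has an index above $v$. Set $\delta^\infty=0$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) The index policy is optimal from $S_0$.*

*(ii) For every state $\omega^S$ of the search technology,*
$$I(\omega^S)=\frac{\mathbb E^{\chi^*}\big[\sum_{t<\tau^*}\delta^tU_t\,\big|\,\{\omega^S\}\big]}{\mathbb E^{\chi^*}\big[\sum_{t<\tau^*}\delta^t\,\big|\,\{\omega^S\}\big]},\tag{3}$$
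*where $\tau^*$ is the first period $t\ge1$ in which no available descendant of $\omega^S$, including the updated search technology, has an index above $I(\omega^S)$.*

*(iii) The per-period payoff of the index policy is*
$$\int_0^\infty\Big(1-\mathbb E^{\chi^*}\big[\delta^{\kappa(v)}\,\big|\,S_0\big]\Big)\,dv.\tag{4}$$

*Proof.* See the Appendix. □

The process in (3) is the one that $\chi^*$ follows whenever it launches a search in the full problem. The older arms then have indices of at most $I(\omega^S)$, so they are not pulled before $\tau^*$.

### 3.2 Implications of the Proof

Assumption 2 enters only at the very end of the proof. This yields two further results.

**Corollary 1 (Value formula).** *Under Assumption 1 alone, $V^*(S_0)$ equals (4).*

This is Lemma 3 in the Appendix with $v=0$.

**Corollary 2 (Necessity of transversality).** *Suppose that Assumption 1 holds. Each of parts (i) and (iii) of Theorem 1 holds if and only if (1) holds for $\chi^*$ started from $S_0$. Part (ii) holds at $\omega^S$ if and only if (1) holds for $\chi^*$ started from $\{\omega^S\}$ and stopped at $\tau^*$.*

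This follows from identity (11) in the Appendix, which shows that the limit in (1) is exactly the loss from following the policy in question. Given Assumption 1, the argument therefore proves each conclusion of the theorem whenever that conclusion is true.

## 4 Endless Search

With unbounded payoffs, the index policy can postpone its rewards forever. Suppose that the DM starts with only search and the outside option, and that search is free. The $n$-th search finds one alternative, of category $n$. This alternative pays the prize
$$p_n=\delta^{-n}\,\frac{n}{n+1}$$
at its first exploration and zero afterward.

To check Assumption 1, start from any state in which $m$ searches have been made. Consider the $j$-th prize collected from the alternatives found later, and let $n$ be its category. It is preceded by at least $n-m$ searches and $j-1$ collections, so its discounted value is at most $\delta^{j-1-m}$. The total discounted payoff is thus at most $\delta^{-m}/(1-\delta)$ plus the finitely many prizes already available. Payoffs are nonnegative, so their tails vanish. Both Assumption 1 and FP's printed condition hold.

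Next, after $m\ge0$ searches, consider the policy that alternates forever between searching and collecting the prize just found. Its ratio in (2) is
$$(1-\delta)\sum_{j\ge1}\delta^{2j-1}p_{m+j}=(1-\delta)\,\delta^{-m}\sum_{j\ge1}\delta^{j-1}\frac{m+j}{m+j+1}>p_m,$$
where $p_0=0$. Every alternative available at that point has an index of at most $p_m$. Search therefore always has the strictly highest index. The index policy searches forever and earns zero, while alternating earns a positive amount.

**Proposition 1.** *There is an instance of FP's model, with unbounded payoffs and infinitely many categories, that satisfies Assumption 1 and FP's printed tail condition but in which parts (i) and (iii) of Theorem 1 fail.*

*Proof.* The example shows that (i) fails. By Corollary 1, (4) equals $V^*(S_0)>0$, so (iii) fails too. □

## 5 Appendix

**Proof of Theorem 1.** The three steps below correspond to the three observations in the Introduction. For a charge $v\in\mathbb R$, define
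$$V_v(S)=\sup_\chi\,(1-\delta)\,\mathbb E^\chi\Big[\sum_{t<\tau}\delta^t(U_t-v)\,\Big|\,S\Big],$$
$$Q_v(S,\omega)=(1-\delta)\big(r(\omega)-v\big)+\delta\,\mathbb E\,V_v(S^\omega).$$
Then $V_0=V^*$ and $|V_u-V_v|\le|u-v|$.

By Assumption 1, $V_v$ is the increasing limit of the values $V^n_v\ge0$ of the problems with at most $n$ pulls. Backward induction and monotone convergence then show that $V_v$ is measurable, that $Q_v(S,\omega)$ is the supremum over policies that begin with $\omega$, and that
$$V_v(S)=\max\Big\{0,\ \max_{\omega\in S}Q_v(S,\omega)\Big\}.\tag{5}$$

Call $\omega$ *live at $v$* if $I(\omega)>v$, and let $q_v(\omega)=Q_v(\{\omega\},\omega)$. A policy whose ratio in (2) is $A/B$ earns $(1-\delta)B\,(A/B-v)$ net of the charge, and $1\le B\le1/(1-\delta)$. Hence
$$q_v(\omega)>0\iff\omega\text{ is live at }v,\qquad\text{and}\qquad q_{I(\omega)}(\omega)=0.\tag{6}$$

**Step 1.** Only live arms are worth pulling.

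**Lemma 1.** *If no arm in $S$ is live at $v$, then $V_v(S)=0$. Otherwise, $V_v(S)=Q_v(S,\omega)$ for some $\omega\in S$ that is live at $v$.*

*Proof.* Drop the subscript $v$. For every state $R+R'$,
$$V(R)\le V(R+R')\le V(R)+V(R').\tag{7}$$
The first inequality holds because the DM can ignore $R'$. For the second, suppose that the bound holds for all $R,R'$ with $V^n(R+R')$ on the left, as it does for $n=0$. With $n+1$ pulls available, beginning with $\omega\in R$ yields at most
$$(1-\delta)\big(r(\omega)-v\big)+\delta\,\mathbb E\big[V(R^\omega)+V(R')\big]=Q(R,\omega)+\delta V(R')\le V(R)+V(R').$$
The case $\omega\in R'$ is symmetric, and quitting yields zero. So the bound holds for every $n$, and hence in the limit.

Apply (7) to $S^\omega=Z(\omega)+(S-\omega)$, and use $V(S-\omega)\le V(S)$. This gives
$$q(\omega)\le Q(S,\omega)\le q(\omega)+\delta V(S).\tag{8}$$
If some arm is live, then $V(S)>0$ by (5), (6), and the first inequality in (8). Conversely, if $V(S)>0$, then $V(S)=Q(S,\omega)$ for some $\omega$. The second inequality in (8) gives $q(\omega)\ge(1-\delta)V(S)>0$, so this $\omega$ is live. □

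**Step 2.** The number of live pulls determines the value. Let
$$L_v(S)=1-\mathbb E^{\chi^*}\big[\delta^{\kappa(v)}\,\big|\,S\big].$$
This lies in $[0,1]$, is nonincreasing in $v$, and is zero if no arm in $S$ is live at $v$.

**Lemma 2.** *For every $\omega\in S$ that is live at $v$,*
$$L_v(S)=1-\delta+\delta\,\mathbb E\,L_v(S^\omega).\tag{9}$$

*Proof.* Draw in advance the successors of each arm in $S$, their successors, and so on, so that a pull merely uncovers part of this forest. Mark the arms in the forest that are live and have only live ancestors, and let $N\le\infty$ be their number.

Take any rule that pulls a live arm whenever one is available. Until it runs out of live arms, it pulls only marked arms. It cannot run out while a marked arm remains unpulled, because the earliest unpulled member of that arm's lineage is available and live. So it runs out after exactly $N$ pulls.

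This applies both to $\chi^*$ and to the rule that pulls $\omega$ and then follows $\chi^*$. Thus $\kappa(v)$ from $S$ is distributed as one plus $\kappa(v)$ from $S^\omega$, which gives (9). □

**Lemma 3.** *For every $S$ and $v$, $\ V_v(S)=\int_v^\infty L_u(S)\,du$.*

*Proof.* Fix any $u,v\in\mathbb R$, and consider the bounded function
$$D(S)=V_u(S)-V_v(S)-(v-u)L_v(S).$$
If no arm in $S$ is live at $v$, then $D(S)=V_u(S)\ge0$. Otherwise, take $\omega$ from Lemma 1. By (5) and (9),
$$D(S)\ge Q_u(S,\omega)-Q_v(S,\omega)-(v-u)L_v(S)=\delta\,\mathbb E\,D(S^\omega).$$
Hence $\inf D\ge\min\{0,\delta\inf D\}$, which forces $D\ge0$. Using this inequality also with $u$ and $v$ exchanged,
$$(v-u)L_v(S)\le V_u(S)-V_v(S)\le(v-u)L_u(S).\tag{10}$$
Summing (10) over a partition of any interval $[a,b]$ places $V_a(S)-V_b(S)$ between the lower and upper Riemann sums of the monotone function $u\mapsto L_u(S)$. So it equals $\int_a^bL_u(S)\,du$. Finally, both $V_b(S)$ and $L_b(S)$ vanish once $b$ exceeds all the indices in $S$. □

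**Step 3.** An arm with the highest index is a best first move.

**Lemma 4.** *If $\omega$ has the highest index in $S$ and $v\le I(\omega)$, then $Q_v(S,\omega)=V_v(S)$.*

*Proof.* Let $\lambda=I(\omega)$. No arm in $S$ is live at $\lambda$, so (6), (8), and Lemma 1 give
$$0=q_\lambda(\omega)\le Q_\lambda(S,\omega)\le V_\lambda(S)=0.$$
The arm $\omega$ is live at every $u<\lambda$. By Lemmas 2 and 3,
$$Q_v(S,\omega)=Q_v(S,\omega)-Q_\lambda(S,\omega)=\int_v^\lambda\big[1-\delta+\delta\,\mathbb E\,L_u(S^\omega)\big]\,du=\int_v^\lambda L_u(S)\,du=V_v(S).\quad\square$$

To finish, let $\chi$ be any policy that pulls only highest-index arms with index at least $v$, and that quits only when no arm is live at $v$. Iterating Lemma 4 from a state $S$, and using Lemma 1 at the quitting time, gives
$$V_v(S)=(1-\delta)\,\mathbb E^\chi\Big[\sum_{t<\min\{\tau,T\}}\delta^t(U_t-v)\Big]+\delta^T\,\mathbb E^\chi\big[V_v(S_T)\mathbf 1_{\{T<\tau\}}\big].$$
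Let $T\to\infty$. By Assumption 1 and $|V_v-V^*|\le|v|$,
$$V_v(S)-(1-\delta)\,\mathbb E^\chi\Big[\sum_{t<\tau}\delta^t(U_t-v)\Big]=\lim_{T\to\infty}\delta^T\,\mathbb E^\chi\big[V^*(S_T)\mathbf 1_{\{T<\tau\}}\big].\tag{11}$$
By Assumption 2, the right side is zero.

For parts (i) and (iii), take $S=S_0$, $v=0$, and $\chi=\chi^*$ with $\tau=\infty$. This policy qualifies because the outside option keeps the highest index nonnegative. By (11), it earns $V^*(S_0)$, and by Lemma 3 this equals (4).

For part (ii), take $S=\{\omega^S\}$, $v=I(\omega^S)$, and $\chi=\chi^*$ stopped at $\tau^*$. Lemma 1 gives $V_v(S)=0$. So (11) reads $\mathbb E^{\chi^*}\big[\sum_{t<\tau^*}\delta^t(U_t-v)\big]=0$, which is (3). ■
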